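# Exponentially Stable Model Reference Adaptive Control of Linear Plants: A Necessary and Sufficient Condition and the Price of an Unknown Control Effectiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite excitation designs aim at an adaptive control that is exponentially stable, avoids high-gain adaptation, and needs no lower bound on the control effectiveness. This work determines when these aims are compatible for finite-dimensional linear plants under a matching condition. The controller must give each plant a linear, exponentially fading bound in terms of the reference, the disturbance, and the measurement noise. It must also follow the model exponentially when disturbance and noise are absent. The rate is common to all plants, but the constants are not. A necessary and sufficient condition is proved for arbitrary sets of plants and references, with no order bound and no excitation assumption. For square plants with bounded order, bounded poles, and uniformly stable zeros, it reduces to a bandwidth inequality for the ideal input. For scalar plants of this kind with bounded zeros and the relative degree $n^*$ of the model, all bounded references can be followed if and only if the control effectiveness is bounded away from zero. Its sign is irrelevant. If its magnitude is at least $\epsilon$, and the references are sums of a fixed number of sinusoids of frequency at most $\Omega$, the best gain at a fixed plant has the exact order $\min\{1/\epsilon,\Omega^{n^*}\}$. The controllers establish existence and are not efficient.

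## 1. Introduction

Classical model reference adaptive control makes the tracking error converge, but it lacks the robustness of a stable linear loop. Its laws contain infinite-gain operators (Rohrs et al., 1985), and they can fail to be exponentially stable in the large even under persistent excitation (Jenkins et al., 2018).

Memory terms give exponential convergence under a finite excitation (FE) condition (Chowdhary et al., 2013). Recent designs add fixed-time convergence (Paul et al., 2026) or weaker requirements on the data (Wang et al., 2026). Patel and Maity (2025) extract the plant parameters from finitely exciting data and obtain a rate independent of the excitation level. They pursue three aims: exponential stability, freedom from high-gain adaptation as references and initial conditions vary, and no use of a lower bound on the control effectiveness. Their theorem concerns the noise-free loop and assumes FE. It leaves open whether any controller can meet these aims when the measurements are noisy.

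A precise form of the first two aims is a linear, exponentially fading closed-loop bound, which gives a robustness margin independent of the reference and the initial condition. Such bounds are available for compact parameter sets (Miller, 2017; Shahab and Miller, 2021), and related gain bounds hold for multiple model control (Buchstaller and French, 2016). Chen et al. (2021) obtain finite gain for fully actuated systems with a known lower bound on the control effectiveness. Without such prior information, familiar universal controllers have zero margin (Georgiou and Smith, 1997) or a margin that depends on the disturbance size (French, 2008). See also the examples of Vinnicombe (2004). These works do not identify the sets of plants and references for which a linear bound and model following can coexist.

This work identifies them for finite-dimensional linear plants under a matching condition. The gain may depend on the plant, and exponential tracking is required in the absence of disturbance and noise. There are three results.

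1. A controller exists if and only if two conditions on the open-loop, noise-free trajectories of the plants hold. No order bound, compactness, sign information, or excitation is assumed. In particular, if each plant can be controlled with the same gain when it is known, one controller works for all of them.
2. For square plants with bounded order, bounded poles, and zeros uniformly to the left of the required decay rate, the first condition always holds. The second becomes a bandwidth inequality for the ideal input.
3. For scalar plants of this kind with bounded zeros and the relative degree of the model, a lower bound on the control effectiveness is necessary and sufficient for following all bounded references. For sums of a fixed number of sinusoids, a frequency bound can replace it, at a price that is determined up to constants.

The construction uses several earlier ideas. Searching a sequence of candidate controllers goes back to Mårtensson (1985), Fu and Barmish (1986), and Cusumano and Poolla (1988). Distances to the graph of a plant are used by Georgiou and Smith (1997) and Buchstaller and French (2016). Self-generated and growing probes appear in Kreisselmeier and Smith (1986) and Chen et al. (2021). The one-time extraction of the plant follows Patel and Maity (2025).

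Section 2 gives the notation and Section 3 formulates the problem. Section 4 contains the main results, Section 5 applies them to the example of Patel and Maity, and Section 6 concludes.

## 2. Preliminaries

A decay rate $\kappa>0$ is fixed throughout. Signals are locally square integrable on $[0,\infty)$, and $|\cdot|$ is the Euclidean norm. We write
$$\|f\|_{[T,t]}^2=\int_T^t e^{2\kappa s}|f(s)|^2\,ds,\qquad \|f\|_t=\|f\|_{[0,t]},\qquad \|f\|=\lim_{t\to\infty}\|f\|_t .$$
A rational matrix $F$ is *stable* if it is proper and its poles lie in $\operatorname{Re}s<-\kappa$. Filters start at rest, so $\|Ff\|_t\le\|F\|_H\|f\|_t$, where $\|F\|_H$ is the supremum of the induced norm of $F(s)$ on $\operatorname{Re}s\ge-\kappa$. The symbols $C$ and $C_P$ denote constants that may change between lines. The subscript shows dependence on a plant.

A *plant* is a strictly proper real rational matrix $P$, with a fixed minimal realization $(\mathbf A,\mathbf B,\mathbf C)$. Multiplying all signals by $e^{\kappa t}$ replaces $\mathbf A$ by $\mathbf A+\kappa\mathbf I$ and removes the weight from the norms. We call these the *weighted coordinates*.

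**Definition 1.** A *trajectory* of $P$ is a pair $(u,Pu)$ with zero initial state. The *misfit* of a signal $w=(u,y)$ is
$$\rho_P(w,t)=\min\{\|w-w'\|_t:\ w'\text{ is a trajectory of }P\}.$$

The minimum is attained by orthogonal projection. The misfit is a seminorm in $w$, is at most $\|w\|_t$, and is nondecreasing in $t$. The disturbed plant is
$$\dot x=\mathbf Ax+\mathbf B(u+d),\qquad y=\mathbf Cx+\nu,\qquad x(0)=x_0. \tag{1}$$

**Lemma 1.** Every plant $P$ has the following properties.

(a) There is $c_P$ such that, with $\eta_t=c_P|x_0|+\|(d,\nu)\|_t$, every solution of (1) satisfies
$$\rho_P(w,t)\le\eta_t,\qquad e^{\kappa t}|x(t)|\le C_P(\eta_t+\|w\|_t).$$

(b) For any $w=(u,y)$ and $T\le t\le T+1$,
$$\|w\|_t\le C_P\big(\|w\|_T+\|u\|_t+\rho_P(w,t)\big).$$

(c) There are a strictly proper linear controller $K_P$ and $\gamma_P\ge1$ with the following property. If $z=(z_u,z_y)$ obeys $z_u=K_Pz_y$ on $[T,t]$, with $K_P$ at rest at time $T$, then
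$$\|z\|_{[T,t]}\le\gamma_P\big(\|z\|_T+\rho_P(z,t)\big).$$

(d) For every $\varepsilon>0$, all plants $Q$ whose realizations have the same dimension as that of $P$ and are close enough to it satisfy, for all $w$ and $t$,
$$\rho_P(w,t)\le\rho_Q(w,t)+\varepsilon\|w\|_t.$$

*Proof.* Use weighted coordinates, and make $\mathbf A+\mathbf B\mathbf K$ and $\mathbf A-\mathbf H\mathbf C$ Hurwitz.

(a) With $\xi=e^{(\mathbf A+\mathbf B\mathbf K)t}x_0$, the pair $(u+d-\mathbf K\xi,\mathbf C(x-\xi))$ is a trajectory. This gives the first bound. The second follows from the observer identity $\dot x=(\mathbf A-\mathbf H\mathbf C)x+\mathbf B(u+d)+\mathbf H(y-\nu)$.

(b) Take the trajectory nearest to $w$ on $[0,t]$. Bound its state at $T$ by (a), and integrate over at most one time unit.

(c) Let $K_P$ be an observer-based stabilizing controller, and let $\gamma_P\ge1$ bound the gain from $(d,\nu)$ to $(u,y)$. The signal $z^+=z1_{[T,\infty)}$ is the closed-loop response to a disturbance of size $\rho_P(z^+,t)\le\|z\|_T+\rho_P(z,t)$.

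(d) Let $w'=(u',y')$ be the trajectory of $Q$ nearest to $w$, with state $x'$. Then $\|w'\|_t\le\|w\|_t$. The observer identity gives $\|x'\|_t\le C_P\|w'\|_t$, uniformly for $Q$ near $P$. Hence $\dot x'=\mathbf Ax'+\mathbf Bu'+g$ and $y'=\mathbf Cx'+g'$, where $\|(g,g')\|_t\le o(1)\|w\|_t$ as $Q\to P$. Let $\dot\xi=(\mathbf A+\mathbf B\mathbf K)\xi+g$ and $\xi(0)=0$. Then $(u'-\mathbf K\xi,\mathbf C(x'-\xi))$ is a trajectory of $P$ within $o(1)\|w\|_t$ of $w'$. ∎

We also use polynomial descriptions, with $D=d/dt$. Let $a_P$ be a monic multiple of $\det(s\mathbf I-\mathbf A)$, and put $N_P=a_PP$. Every undisturbed input-output pair, from any initial state, satisfies $a_P(D)y=N_P(D)u$ in the sense of distributions. If $z$ is smooth with compact support in $(0,\infty)$, then $(a_P(D)z,N_P(D)z)$ is a trajectory. By observability, its state vanishes outside that support.

Fix a smooth *probe* $\psi$ with one component per input. Its components are nonzero and have disjoint compact supports in $(0,1)$. Fourier transformation shows that, for any polynomial matrix $\Pi$,
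$$\Pi(D)\psi=0\ \Longrightarrow\ \Pi=0. \tag{2}$$
Finally, suppose that $a$ is monic of fixed degree with bounded coefficients. By compactness, the solutions of $a(D)v=0$ satisfy
$$\|v\|_{L^2[1,2]}+\|\dot v\|_{L^2[0,1]}\le C\|v\|_{L^2[0,1]}. \tag{3}$$

## 3. Problem Formulation

The system is (1), where the unknown plant belongs to a known nonempty set $\mathcal P$. The plants share their input and output dimensions, and their orders are arbitrary. The reference model is $y_r=Wr$, with $W$ stable. The references to be followed form an arbitrary set $\mathcal R$.

**Assumption 1 (matching).** For each $P\in\mathcal P$, a stable $F_P$ with $PF_P=W$ is given.

The ideal input is $u^*=F_Pr$, and the ideal trajectory is $w^*=(u^*,Wr)$. A *controller* is any causal deterministic rule $(y,r)\mapsto u$ for which the closed loop has a solution on $[0,\infty)$, for every $P\in\mathcal P$ and all $x_0,d,\nu,r$. It starts from a fixed initialization. The following objectives are required of every solution $w=(u,y)$.

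**(O1) Exponential stability with linear gain.** For each $P\in\mathcal P$ there is $M(P)\ge1$ such that, for all $x_0,d,\nu,r$ and $t$,
$$\|w\|_t\le M(P)\big(\eta_t+\|r\|_t\big).$$

**(O2) Exponential model following.** If $P\in\mathcal P$, $r\in\mathcal R$, $d=0$, and $\nu=0$, then $\|w-w^*\|<\infty$.

By Lemma 1(a), objective (O1) implies
$$|x(t)|\le C_PM(P)\Big(e^{-\kappa t}|x_0|+\Big[\int_0^te^{-2\kappa(t-s)}|(d,\nu,r)(s)|^2ds\Big]^{1/2}\Big). \tag{4}$$
It also gives a robustness margin. Unmodeled terms in $(d,\nu)$ of size at most $\|w\|_t/(2M(P))$ only double the bound. Objective (O2) implies $|y(t)-y_r(t)|\le ce^{-\kappa t}$, where $c$ may depend on $P$, $r$, and $x_0$.

A controller cannot see which plant produced its data. Any pair $w$ that it generates is also a closed-loop solution for $Q$, with $x_0=0$ and $(-d,\nu)=w-w'$, for every trajectory $w'$ of $Q$. Therefore (O1) at $Q$ implies
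$$\|w\|_t\le M(Q)\big(\rho_Q(w,t)+\|r\|_t\big) \tag{5}$$
for every pair generated by the controller. Conversely, (5) implies (O1) at $Q$ by Lemma 1(a).

## 4. Main Results

We begin with the obstruction that motivates the general condition. Following a fast reference on a weak plant forces a large gain on a strong one.

**Proposition 1.** Let $Q$ have one input, let $r$ be scalar, and let $0<k\le1$. Take $\omega>0$ such that $i\omega$ is not a pole of $Q$. Suppose that a controller satisfies (O1) at $Q$. Suppose also that it achieves $y-y_r\to0$ on the undisturbed plant $kQ$, from rest, for $r=\sin\omega t$. Then
$$2M(Q)\,|Q(i\omega)|\,\big(|W(i\omega)|+k\big)\ge|W(i\omega)|. \tag{6}$$

*Proof.* The pair $(u,y/k)$ is a trajectory of $Q$. Thus (5) gives $\|u\|_t^2\le2M(Q)^2(\|y\|_t^2/k^2+\|r\|_t^2)$. The identity
$$\int_0^T|f|^2dt=e^{-2\kappa T}\|f\|_T^2+2\kappa\int_0^Te^{-2\kappa t}\|f\|_t^2\,dt$$
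removes the weight, and yields
$$\limsup_{T\to\infty}\frac1T\int_0^T|u|^2dt\le M(Q)^2\big(|W(i\omega)|/k+1\big)^2.$$
Let $x$ be the state of $Q$ under $u$. The observer identity gives $x(T)=O(\sqrt T)$. Put $\langle f\rangle=T^{-1}\int_0^Te^{-i\omega t}f\,dt$. Integration by parts gives $(i\omega\mathbf I-\mathbf A)\langle x\rangle=\mathbf B\langle u\rangle+o(1)$, so $\langle y\rangle=kQ(i\omega)\langle u\rangle+o(1)$. Since $|\langle y\rangle|\to|W(i\omega)|/2$, the Cauchy–Schwarz inequality gives (6). ∎

In general, a large motion that one plant needs must not resemble a motion of another plant. Two kinds of motion are needed: recovery from an excursion, and model following.

**Definition 2.** The *recovery condition* (R) holds if there is $\Gamma_1:\mathcal P\to[1,\infty)$ with the following property. For every $P\in\mathcal P$, every $T$, and every trajectory $w$ of $P$ with $\|w\|_T\le1$, some trajectory $\bar w$ of $P$ agrees with $w$ on $[0,T]$ and satisfies
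$$\|\bar w\|_t\le\Gamma_1(Q)\big(1+\rho_Q(\bar w,t)\big)\qquad\text{for all }Q\in\mathcal P,\ t\ge0. \tag{R}$$
The *following condition* (F) holds if there is $\Gamma_2:\mathcal P\to[1,\infty)$ such that every $P\in\mathcal P$ and $r\in\mathcal R$ admit a constant $c(P,r)$ with
$$\|w^*\|_t\le\Gamma_2(Q)\big(c(P,r)+\|r\|_t+\rho_Q(w^*,t)\big)\qquad\text{for all }Q\in\mathcal P,\ t\ge0. \tag{F}$$

Neither condition involves feedback, noise, or estimation. Taking $Q=P$ in (R) gives $\|\bar w\|\le\Gamma_1(P)$. The next two subsections turn these conditions into a controller, described in weighted coordinates.

### 4.1 Design of the Regulator

Assume (R). For each $P\in\mathcal P$, take the open neighborhood $U_P$ from Lemma 1(d) with
$$\varepsilon=\frac1{4\gamma_P(\Gamma_1(P)+2)}.$$
The realizations of each dimension form a separable metric space. Hence there is a sequence $P_1,P_2,\ldots$ in $\mathcal P$, with repetitions allowed, whose neighborhoods cover $\mathcal P$.

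**Algorithm 1.** Apply $u=0$ until the first integer $T_1$ with $\|w\|_{T_1}>0$. Put $\mu_0=0$. Stage $k=1,2,\ldots$ begins at $T_k$ and proceeds as follows.

1. Set the level $\mu_k=\max\{\|w\|_{T_k},2\mu_{k-1}\}$. Choose $j$ so that $k$ is an odd multiple of $2^{j-1}$.
2. Project the data on $[0,T_k]$ onto the trajectories of $P_j$. Apply (R), scaled by $\mu_k$, to extend the projection to a plan $\bar w=(\bar u,\bar y)$.
3. Apply $u=\bar u+K_{P_j}(y-\bar y)$, with $K_{P_j}$ at rest at $T_k$.
4. End the stage at the first time $T_{k+1}$, if any, with $\|w-\bar w\|_{[T_k,T_{k+1}]}=\mu_k$.

Candidate $P_j$ occurs once in every $2^j$ consecutive stages.

**Proposition 2.** Under (R), each $Q\in\mathcal P$ has a constant $M_0(Q)\ge1$ such that every pair generated by Algorithm 1 satisfies
$$\|w\|_t\le M_0(Q)\,\rho_Q(w,t). \tag{7}$$
Only finitely many stages begin while $\rho_Q(w,t)$ remains bounded.

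*Proof.* Fix $Q$ and $t$, and put $\rho=\rho_Q(w,t)$. We consider only times $s\le t$. Up to $T_1$, Lemma 1(b) gives $\|w\|_s\le C_Q\rho$. In particular, $\mu_1\le C_Q\rho$.

During stage $k$ we have $\|w-\bar w\|_s\le2\mu_k$, and hence $\rho_Q(\bar w,s)\le\rho+2\mu_k$. Condition (R) gives
$$\|w\|_s\le2\mu_k+\Gamma_1(Q)(3\mu_k+\rho)\le5\Gamma_1(Q)(\mu_k+\rho). \tag{8}$$
The last expression also bounds $\mu_{k+1}$. It does not depend on the candidate being tried.

Choose $j$ with $Q\in U_{P_j}$, and put $\gamma=\gamma_{P_j}$. In a stage that uses $P_j$, we have $\|w\|_s\le(\Gamma_1(P_j)+2)\mu_k$. The deviation $z=w-\bar w$ satisfies
$$\|z\|_{T_k}=\rho_{P_j}(w,T_k),\qquad\rho_{P_j}(z,s)=\rho_{P_j}(w,s).$$
Parts (c) and (d) of Lemma 1 now give
$$\|z\|_{[T_k,s]}\le2\gamma\,\rho_{P_j}(w,s)\le2\gamma\rho+\mu_k/2.$$
If $\mu_k>4\gamma\rho$, this stage cannot end by time $t$.

The levels increase, so at most $2^j$ stages with level above $4\gamma\rho$ begin by time $t$. By (8) and the bound on $\mu_1$, the first of them has level at most $C_Q\rho$. Each later one multiplies the level by at most $10\Gamma_1(Q)$. Thus every level is at most $C_Q\rho$, and (8) proves (7). The levels at least double, which proves the last assertion. ∎

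### 4.2 Extraction of the Plant and Proposed Adaptive Control

Assume (R) and (F). The controller extracts a model once and then engages its feedforward gradually. Noise can make the extracted model arbitrarily wrong, so the feedforward is monitored.

**Algorithm 2.**

1. *Waiting.* Run Algorithm 1 until the first integer $t_0$, if any, with $\|r\|_{t_0}>0$.

2. *Extraction.* On $[t_0,t_1]$, where $t_1=t_0+1$, apply $u=\|r\|_{t_0}\psi(t-t_0)$. If some plant in $\mathcal P$ reproduces the data on this interval from some initial state, call it $\hat P$. Otherwise choose $\hat P\in\mathcal P$ by any rule. Put $\hat G=(F_{\hat P},W)$, stacked as a column, and $\hat w=\hat Gr$.

3. *Control.* Let $f=(f_u,f_y)=\chi\hat w$, where the piecewise constant $\chi(t)\in[0,1]$ is zero outside the attempts below. Run a new copy of Algorithm 1 on
$$z=(w-f)1_{[t_1,\infty)}.$$
That is, after $t_1$ this copy receives $y-f_y$, and $f_u$ is added to its output.

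4. *Attempts $\alpha=3,4,\ldots$.* Let $\tau$ be the end of the previous attempt, or $t_1$ initially. Choose an integer $\ell\ge\max\{1,\alpha\|\hat G\|_H\}$. The attempt begins at the first $s_1\ge\tau+1$ with $\|r\|_{s_1}\ge\alpha\|f\|_\tau$. Let $s_{i+1}$ be the first time with $\|r\|_{s_{i+1}}=2\|r\|_{s_i}$. Increase $\chi$ by $1/\ell$ at each of $s_1,\ldots,s_\ell$. End the attempt, and reset $\chi$ to zero, at the infimum of the times $t\ge s_1$ at which either of the following fails:
$$\|w-f\|_t<\|r\|_t, \tag{9}$$
$$\|\hat w\|_t\le\Gamma_2(Q)\big(2\|r\|_t+\rho_Q(\hat w,t)\big)\quad\text{for all }Q\in\mathcal P. \tag{10}$$

If $P$ and $P'$ both reproduce the data in step 2, then $(a_{P'}N_P-a_PN_{P'})(D)\psi=0$. By (2), $P=P'$. Thus the extraction is exact in the undisturbed case.

**Theorem 1.** Let $\mathcal P$ be any set of plants satisfying Assumption 1, and let $\mathcal R$ be any set of references.

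1. A controller satisfying (O1) and (O2) exists if and only if (R) and (F) hold.
2. Any such controller yields (R) and (F) with $\Gamma_1=\Gamma_2=M+1$. Conversely, Algorithm 2 achieves $M(Q)\le K(Q)\Gamma_2(Q)$, where $K(Q)$ depends only on $Q$ and $M_0(Q)$. This bound holds whichever model is extracted.
3. Let Algorithm 2 act on $P\in\mathcal P$, with $r\in\mathcal R$ and $\|r\|=\infty$. Put $\Delta=\|F_{\hat P}-F_P\|_H$. If
$$\Delta+\limsup_{t\to\infty}\frac{\|(d,\nu)\|_t}{\|r\|_t}<\frac1{M_0(P)}, \tag{11}$$
then, for some $c$ independent of $t$,
$$\|w-w^*\|_t\le c+(1+M_0(P))\big(\|(d,\nu)\|_t+\Delta\|r\|_t\big). \tag{12}$$

*Proof. Necessity.* Let $w^\circ=(u^\circ,y^\circ)$ be a trajectory of $P$ with $\|w^\circ\|_T\le1$. Run the controller on $P$ with
$$x_0=0,\qquad r=0,\qquad(d,\nu)=(u^\circ,-y^\circ)1_{[0,T]}.$$
If $w$ is a solution, then $\bar w=w+w^\circ1_{[0,T]}$ is a trajectory of $P$. Hence $\rho_P(w,T)=0$, and (5) forces $w=0$ on $[0,T]$. So $\bar w$ extends $w^\circ$. For every $Q\in\mathcal P$, inequality (5) gives
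$$\|\bar w\|_t\le1+M(Q)\big(1+\rho_Q(\bar w,t)\big),$$
which proves (R).

For (F), take an undisturbed solution for $P$ and $r\in\mathcal R$, and put $c=\|w-w^*\|$. Then (5) gives
$$\|w^*\|_t\le c+M(Q)\big(c+\rho_Q(w^*,t)+\|r\|_t\big).$$

*Existence of solutions for Algorithm 2.* For $t\ge t_1$,
$$\rho_Q(z,t)\le\|w\|_{t_1}+\rho_Q(w,t)+\rho_Q(f,t).$$
For the true plant, this is bounded on bounded intervals, by Lemma 1(a) and $\|f\|_t\le\|\hat w\|_t$. Proposition 2 therefore excludes an accumulation of stages. Attempts begin at least one time unit apart, and each has finitely many switches. Between switches the loop is a linear differential equation, so the solution exists for all time. Moreover, (7) gives
$$\|w-f\|_t\le(1+M_0(Q))\|w\|_{t_1}+M_0(Q)\big(\rho_Q(w,t)+\rho_Q(f,t)\big). \tag{13}$$

*The gain bound.* Fix a time $t$ in attempt $\alpha$, and regard $\chi(t)$ as a constant. On $[0,t]$,
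$$f-\chi(t)\hat w=f1_{[0,\tau)}-\frac1\ell\sum_{i\le\ell,\ s_i\le t}\hat w1_{[0,s_i)}.$$
The numbers $\|r\|_{s_i}$ double, so their sum is at most $2\|r\|_t$. Consequently,
$$\|f-\chi(t)\hat w\|_t\le\frac3\alpha\|r\|_t\le\|r\|_t. \tag{14}$$
While the attempt lasts, (9) and (14) give $\rho_Q(\chi(t)\hat w,t)\le\rho_Q(w,t)+2\|r\|_t$. Multiply (10) by $\chi(t)\le1$ and use (14) again. This yields, for every $Q\in\mathcal P$,
$$\|f\|_t\le5\Gamma_2(Q)\big(\rho_Q(w,t)+\|r\|_t\big). \tag{15}$$
The left side is continuous, and it is constant outside attempts. The right side is nondecreasing. Thus (15) holds at all times.

For $t\le t_1$, inequality (7) and Lemma 1(b) give
$$\|w\|_t\le C_QM_0(Q)\big(\rho_Q(w,t)+\|r\|_t\big).$$
Combine this with (13), (15), and $\rho_Q(f,t)\le\|f\|_t$. We obtain (5) with $M(Q)\le K(Q)\Gamma_2(Q)$, and hence (O1).

*Tracking.* Assume the hypotheses of item 3. Since $w^*$ is a trajectory of $P$,
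$$\rho_P(\hat w,t)\le\|\hat w-w^*\|_t\le\Delta\|r\|_t.$$
During attempt $\alpha$, inequalities (13) and (14) therefore give
$$\|w-f\|_t\le(1+M_0(P))\|w\|_{t_1}+M_0(P)\big(\eta_t+(\Delta+3/\alpha)\|r\|_t\big).$$
By (11), test (9) cannot fail once $\alpha$ and $t$ are large. Test (10) holds once $\|r\|_t\ge c(\hat P,r)$, by (F).

Because $\|r\|=\infty$, every attempt that ends is followed by another. Hence some attempt never ends, and $\chi$ eventually equals one. Then $f-\hat w$ has bounded support, so $\rho_P(f,t)\le c+\Delta\|r\|_t$. Substitution in (13) proves (12).

Finally, let $d$ and $\nu$ vanish. If $\|r\|=\infty$, then $\hat P=P$, and (12) gives (O2). If $\|r\|<\infty$, then $w$ has finite norm by (O1), and so does $w^*$. This again gives (O2). ∎

**Corollary 1.** Suppose that each $P\in\mathcal P$ has its own controller satisfying (O1) and (O2), with $M(P)\le\bar M$ for a common $\bar M$. Then one controller satisfies both objectives on all of $\mathcal P$, with plant-dependent gains.

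*Proof.* Apply Theorem 1 to each singleton $\{P\}$. It gives $\|\bar w\|\le\bar M+1$ and $\|w^*\|_t\le(\bar M+1)(c+\|r\|_t)$. These imply (R) and (F) for all $Q\in\mathcal P$. ∎

*Remark 1.* Corollary 1 allows unbounded orders and unbounded poles. The constants $M_0(Q)$ can be enormous, and the algorithms store their past data.

### 4.3 Minimum-Phase Plants without Gain Bounds

Without a lower bound on the control effectiveness, even the known-plant gains can be unbounded, and Corollary 1 does not apply. We now evaluate the conditions for such sets.

Fix $n$, $L$, and $\lambda>\kappa$. Let $\mathcal M$ consist of all square plants of a given size that have

- order at most $n$ and poles of modulus at most $L$, and
- $\det P\not\equiv0$, with all zeros in $\operatorname{Re}s\le-\lambda$.

The zeros are the roots of
$$\det\begin{bmatrix}s\mathbf I-\mathbf A&-\mathbf B\\ \mathbf C&0\end{bmatrix}=\det(s\mathbf I-\mathbf A)\det P(s). \tag{16}$$
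No sign, relative degree, or upper or lower gain bound is prescribed. Unsubscripted constants may now depend on $\mathcal M$, $\kappa$, and $W$.

The next two lemmas use weighted coordinates. Give each $a_P$ degree $n$ by padding the characteristic polynomial with factors $s+1$. Its coefficients are then bounded on $\mathcal M$. Using coefficient norms, put
$$\delta(P,Q)=\frac{|a_QN_P-a_PN_Q|}{|(a_P,N_P)|}.$$
Let $h(P)$ be the largest optimal cost $\min_u\|(u,y)\|$ over the initial states whose free output has norm at most one on $[0,1]$. It is finite by minimality.

**Lemma 2.** For each $Q\in\mathcal M$ there is $\delta_Q>0$ such that $h$ is bounded on $\{P\in\mathcal M:\delta(P,Q)<\delta_Q\}$.

*Proof.* Otherwise there are $P_k$ with $\delta(P_k,Q)\to0$ and $h(P_k)\to\infty$. Since $a_{P_k}$ is bounded and multiplication by $a_Q$ is injective, $N_{P_k}$ is bounded. Along a subsequence, the order is a constant $n'$ and both polynomials converge. The quotient of the limits is $Q$, so the Markov parameters converge to those of $Q$.

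Choose realizations whose observability matrices $\mathbf O_k$, with $n'$ block rows, have orthonormal columns. Then $\mathbf C_k$ is bounded. The product $\mathbf O_k\mathbf A_k$ is bounded by the Cayley–Hamilton theorem, and $\mathbf O_k\mathbf B_k$ consists of Markov parameters. A further subsequence thus converges to an observable realization $(\mathbf A,\mathbf B,\mathbf C)$ of $Q$.

The polynomial (16) of this realization is nonzero. By Hurwitz's theorem, its roots lie in $\operatorname{Re}s\le\kappa-\lambda<0$. Every uncontrollable eigenvalue is such a root, so $(\mathbf A,\mathbf B)$ is stabilizable. One state feedback then stabilizes all nearby realizations with uniformly bounded cost. Their observability Gramians on $[0,1]$ are uniformly positive definite. Hence $h(P_k)$ is bounded along the subsequence, a contradiction. ∎

**Lemma 3.** The set $\mathcal M$ satisfies (R).

*Proof.* The recovery is preceded by growing probes that leave no state behind. Take a trajectory $w$ of $P$ with $\|w\|_T\le1$. Let $y^\circ$ be the free output from its state at $T$, and put $\mu=\max\{1,\|y^\circ\|_{[T,T+1]}\}$. By (3), there is $R_0\ge1$, independent of $P$, with
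$$\|y^\circ\|_{[T,T+j+1]}\le R_0^{\,j}\mu\qquad(j\ge0).$$
Put $R=2R_0$, and take the least $J\ge0$ with $2^J\ge h(P)$. On $[T,T+J+1]$, define
$$\bar w=(0,y^\circ)+(a_P(D)z,N_P(D)z),\qquad z(t)=\frac{\mu}{|(a_P,N_P)|}\sum_{j=1}^JR^j\psi(t-T-j).$$
At $T+J+1$, the state is that of the free motion. Continue optimally, at a cost of at most $h(P)R_0^{J+1}\mu\le R_0R^J\mu$. If exactly $j\le J$ probe intervals have been completed at time $t$, summing the geometric series gives
$$\|\bar w\|_t\le C\mu R^j. \tag{17}$$

Fix $Q\in\mathcal M$, and put $\rho=\rho_Q(\bar w,t)$. The input vanishes on $[T,T+1]$. Lemma 1(b) thus proves (R) for $t\le T+1$, and for later $t$ it gives
$$\mu\le C_Q(1+\rho). \tag{18}$$
If $\delta(P,Q)<\delta_Q$, Lemma 2 bounds $J$ in terms of $Q$. Then (17) and (18) prove (R).

Suppose instead that $\delta(P,Q)\ge\delta_Q$. For $j\ge1$, work on the completed interval $I=(T+j,T+j+1)$. The map
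$$(u,y)\mapsto a_Q(D)y-N_Q(D)u$$
is bounded from $L^2(I)$ to the Sobolev space $H^{-n}(I)$, and it annihilates the trajectories of $Q$. The image of $\bar w$ therefore has norm at most $C_Q\rho$. The image of its free part has norm at most $C_Q\mu R_0^j$.

By (2), $\Pi\mapsto\|\Pi(D)\psi\|_{H^{-n}}$ is a norm on the polynomial matrices of degree at most $2n$. So the image of the probe has norm at least $\mu R^j\delta_Q/C$. Hence
$$\mu R^j\big(\delta_Q/C-C_Q2^{-j}\big)\le C_Q\rho.$$
For $j$ above a threshold depending only on $Q$, this and (17) give $\|\bar w\|_t\le C_Q\rho$. For smaller $j$, use (17) and (18). None of the constants depends on $P$. ∎

Return to the original coordinates, and let $\Lambda=1/(s+\lambda)$. For $Q\in\mathcal M$, let $j(Q)$ be the least $j$ for which $s^{-j}Q^{-1}$ is proper. Cramer's rule for the matrix in (16) shows that $1\le j(Q)\le n$, and that $\Lambda^{j(Q)}Q^{-1}$ is stable.

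**Theorem 2.** Let $\mathcal P\subset\mathcal M$ satisfy Assumption 1. Objectives (O1) and (O2) are achievable if and only if there is $\beta\ge1$ such that
$$\sup_{t\ge0}\Big[\|u^*\|_t-\beta\big(\|\Lambda u^*\|_t+\|r\|_t\big)\Big]<\infty\qquad\text{for each }P\in\mathcal P,\ r\in\mathcal R. \tag{19}$$
In that case one can achieve $M(Q)\le C_Q\beta^{j(Q)}$, with $C_Q$ independent of $\mathcal P$, $\mathcal R$, and $\beta$.

*Proof.* Use the regulator for all of $\mathcal M$, supplied by Lemma 3 and Proposition 2. By Theorem 1, it remains to compare (F) with (19).

Fix $Q\in\mathcal P$. Take a left coprime factorization $Q=U^{-1}V$, with $U,V,X,Y$ stable, $U$ biproper, and $UX+VY=\mathbf I$ (Zhou et al., 1996). For $w=(u,y)$, put $e=Uy-Vu$. Then $(u+Ye,y-Xe)$ is a trajectory of $Q$. Since $V$ is strictly proper,
$$\rho_Q(w,t)\le C_Q\big(\|\Lambda u\|_t+\|y\|_t\big). \tag{20}$$
Also $\|Wr\|_t\le C\|r\|_t$. Hence (F), for this one $Q$, implies (19).

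Conversely, take any $Q\in\mathcal P$ and put $j=j(Q)$. Apply $\Lambda^jQ^{-1}$ to the output of the trajectory nearest to $w$. This gives
$$\|\Lambda^ju\|_t\le C_Q\big(\rho_Q(w,t)+\|y\|_t\big). \tag{21}$$
Put $p=s+\lambda$ and $H=(1+\varepsilon p)^{1-j}$, where $\varepsilon>0$. For $\operatorname{Re}p\ge0$,
$$|(1-H)/p|\le j\varepsilon,\qquad|p^{j-1}H|\le\varepsilon^{1-j}.$$
The decomposition $\Lambda=(1-H)/p+p^{j-1}H\Lambda^j$ therefore gives
$$\|\Lambda u\|_t\le j\varepsilon\|u\|_t+\varepsilon^{1-j}\|\Lambda^ju\|_t.$$
Take $\varepsilon=1/(2j\beta)$, and let $c\ge0$ bound the supremum in (19). Then
$$\|u^*\|_t\le2\beta(2j\beta)^{j-1}\|\Lambda^ju^*\|_t+2\beta\|r\|_t+2c.$$
Together with (21), this proves (F) with $\Gamma_2(Q)\le C_Q\beta^j$. ∎

*Remark 2.* The pole bound cannot simply be omitted: the set $\{k/(s-a):k,a>0\}$ violates (R). To see this, use weighted coordinates and restrict a recovery to $t\ge T$. For a fixed $Q$, condition (R) and (20) would give
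$$\|u\|_t^2\le C_Q\big(1+\|\Lambda u\|_t^2+\|y\|_t^2\big).$$
Integrate against $2\sigma e^{-2\sigma(t-T)}$, and write $|f|_\sigma^2=\int_T^\infty e^{-2\sigma(t-T)}|f|^2dt$. For a large $\sigma$ depending only on $Q$, the $\Lambda u$ term is absorbed, leaving $|u|_\sigma^2\le C_Q(1+|y|_\sigma^2)$.

Take a plant whose weighted pole is $\sigma+1$. Finite norm forces $y(t)=-k\int_t^\infty e^{(\sigma+1)(t-s)}u(s)\,ds$. Thus $|y|_\sigma$ and $|y(T)|$ are at most $k|u|_\sigma$, and $y(T)=O(k)$ as $k\to0$. For every $k$, however, a small pulse followed by free growth reaches $y(T)=1$ with $\|w\|_T\le1$.

### 4.4 The Price of an Unknown Control Effectiveness

Let $W$ be scalar with relative degree $n^*\ge1$. Let $\mathcal S$ consist of the scalar plants in $\mathcal M$ that have relative degree $n^*$ and zeros of modulus at most $L$. Write $P=k_pb/a$, with $a$ and $b$ monic and coprime. The control effectiveness $k_p$ is any nonzero real number. Assumption 1 holds with $F_P=W/P$, and the bounds on the roots give
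$$\|F_P\|_H\le C/|k_p|. \tag{22}$$

**Theorem 3.**

1. Let $\mathcal P\subset\mathcal S$, and let $\mathcal R$ be the set of all bounded references. Objectives (O1) and (O2) are achievable if and only if $\inf_{P\in\mathcal P}|k_p|>0$.

2. Let $0\le\epsilon\le1$ and $\Omega\ge1$, and take $\mathcal P=\{P\in\mathcal S:|k_p|\ge\epsilon\}$. Let $\mathcal R$ consist of all sums of at most $q\ge1$ sinusoids with frequencies in $[0,\Omega]$. Then (O1) and (O2) are achievable, even for $\epsilon=0$. For each fixed $Q\in\mathcal S$ with $|k_p|\ge1$, the infimum over all controllers achieving them satisfies
$$C^{-1}\min\{1/\epsilon,\Omega^{n^*}\}\le\inf M(Q)\le C\min\{1/\epsilon,\Omega^{n^*}\}, \tag{23}$$
where $C$ may depend on $Q$ and $q$, but not on $\epsilon$ or $\Omega$. The lower bound persists if the sign of $k_p$ is known and (O2) is weakened to $y-y_r\to0$.

*Proof.* For item 1, a positive lower bound on $|k_p|$ gives (19) by (22). Conversely, apply (19) to $r=\sin\omega t$. If $f$ is a sinusoid of amplitude $A$ plus a transient of finite norm, the long-run mean of $e^{-2\kappa t}\|f\|_t^2$ is $A^2/(4\kappa)$. Multiplying the inequality in (19) by $e^{-\kappa t}$ and taking root mean squares therefore gives
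$$|F_P(i\omega)|\le\beta\big(|F_P(i\omega)|/\omega+1\big).$$
Let $\omega\to\infty$. Then $|k_m/k_p|\le\beta$, where $k_m\ne0$ is the high-frequency gain of $W$.

For item 2, use the regulator for $\mathcal M$. If $\epsilon>0$, inequality (22) gives (F) with $\Gamma_2=C/\epsilon$. Theorem 1 then gives $M(Q)\le C_Q/\epsilon$.

For the other upper bound, let $v$ be the steady-state part of $\Lambda u^*$. It satisfies $\prod_{i=1}^q(D^2+\omega_i^2)v=0$ with $\omega_i\le\Omega$. By (3) and a change of time scale, $\|\dot v\|_{L^2(I)}\le C\Omega\|v\|_{L^2(I)}$ on every interval $I$ of length $1/\Omega$. The weight varies by at most a factor $e^{2\kappa}$ on such an interval. Partitioning $(-\infty,t]$ gives
$$\int_{-\infty}^te^{2\kappa s}|\dot v+\lambda v|^2ds\le C\Omega^2\int_{-\infty}^te^{2\kappa s}|v|^2ds.$$
The steady-state part of $u^*$ is $\dot v+\lambda v$. The transients and the integrals over negative time contribute only constants. Hence (19) holds with $\beta=C\Omega$, and Theorem 2 gives $M(Q)\le C_Q\Omega^{n^*}$.

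For the lower bound, apply Proposition 1 with $\omega=\Omega$ and
$$k=\max\{\epsilon,\Omega^{-n^*}\}/|k_p|,$$
where $k_p$ is the effectiveness of $Q$. The plant $kQ$ belongs to $\mathcal P$ and has the same sign as $Q$. For large $\Omega$, both $|Q(i\Omega)|$ and $|W(i\Omega)|$ have order $\Omega^{-n^*}$. So (6) gives the lower bound in (23). For the remaining bounded range of $\Omega$, it follows from $M(Q)\ge1$. ∎

## 5. Illustrative Example

Patel and Maity (2025) study
$$\dot x=\mathbf Ax+\mathbf bk_p\big(u+\theta^T\phi(x)\big)$$
with state measurements and a known sign of $k_p$. Their example has $k_p=2$ and
$$\mathbf A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\mathbf A_r=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad\mathbf b=\mathbf b_r=\begin{bmatrix}0\\1\end{bmatrix}.$$
We examine its linear part, $\theta=0$, analytically. Take any $\kappa<1$. Then
$$Q=\frac2{s^2-1}\begin{bmatrix}1\\s\end{bmatrix},\qquad W=\frac1{(s+1)^2}\begin{bmatrix}1\\s\end{bmatrix}.$$
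Suppose that a state-feedback controller follows $\sin\Omega t$ asymptotically for every $k_p\in[\epsilon,2]$, where $0<\epsilon\le1$. Proposition 1 with $k=\epsilon/2$ gives
$$M(Q)\ge\frac1{2\epsilon+4(1+\Omega^2)^{-1/2}}. \tag{24}$$
A controller that follows every sinusoid for every $k_p>0$ therefore has infinite gain at $Q$. This also applies to controllers for the nonlinear class, because that class contains $\theta=0$. It does not contradict the noise-free theorem of Patel and Maity. It shows that no adaptation law can add (O1) to tracking of all bounded references when only the sign is known.

The order in (24) is attained. Consider all $\mathbf A=\mathbf A_r-\mathbf b\mathbf g^T$ with $\mathbf g$ in a bounded set, and use the scalar output $2x_1+x_2$. Its transfer function is
$$\frac{k_p(s+2)}{\det(s\mathbf I-\mathbf A)},$$
which lies in a class $\mathcal S$ with $n^*=1$ and $\lambda=2$. Any unobservable mode is at $-2$. The observer estimate of Lemma 1(a) thus still bounds the full state and its tracking error.

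Theorem 3 now supplies a controller with $M(Q)\le C\min\{1/\epsilon,\Omega\}$ for the sinusoids of frequency at most $\Omega$. In particular, one controller satisfies (O1) and follows all constant commands at rate $\kappa$ for every $k_p\ne0$, of either sign, without an excitation assumption.

## 6. Conclusion

For finite-dimensional linear plants under a matching condition, exponential model following with plant-dependent linear gains is possible exactly when the recovery and following conditions hold. In the scalar minimum-phase class of Theorem 3, the sign of the control effectiveness is unnecessary. A lower bound on its magnitude is necessary for arbitrary bounded references, and a frequency bound can replace it for sums of a fixed number of sinusoids.

The sufficiency results do not cover nonlinear matched uncertainty, and the constants are far from practical. Extending the conditions to nonlinear plants and attaining the order in (23) with a simple finite-dimensional law are left for future work.
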